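# On Classifiers with Few Necessary Reasons and Their Approximation by Small CNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

The complete reason for a decision is obtained by universally quantifying the literals of an instance from the classifier. If the classifier is a CNF with $m$ clauses, this shows that every positive decision has at most $m$ necessary reasons (contrastive explanations). We prove an approximate converse for arbitrary Boolean classifiers that have a negative instance. If every positive decision has at most $m$ necessary reasons, then one CNF with at most $m$ clauses reproduces the Hamming distance from every instance to the negative class, up to an additive $O(\log 2m)$. The bound does not depend on the number of features. If $m$ reasons only summarize the others up to $r$ features, the error becomes $O(r+\log 2m)$, and in this form the result also holds for numeric features with least and greatest values. The number of clauses is optimal, and both terms of the error are needed. The CNF can be extracted efficiently from an oracle that returns such summaries. We finally show that no such converse holds for complete reasons that are small DNFs or small OBDDs.

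## 1. Introduction

A common approach in explainable AI is to keep a complex classifier and explain its decisions one at a time. This is attractive if each decision can be simple even though the classifier is not. It is therefore natural to ask how complex a classifier can be when all its decisions have simple explanations.

Darwiche and Marquis (2021) provided a setting in which this question can be made precise. They introduced universal literal quantification and showed that it yields the *complete reason* for a decision (Darwiche & Hirth, 2020). They also showed that quantifying literals from a CNF only deletes literals from its clauses. A CNF with $m$ clauses therefore has complete reasons with at most $m$ clauses. The prime implicates of a complete reason are called *necessary reasons* (Darwiche & Ji, 2022) or *contrastive explanations* (Ignatiev et al., 2020), and they are the minimal changes that reverse the decision. Each positive decision of such a CNF can thus be reversed in at most $m$ minimal ways. The same fact underlies the monotone theory of Bshouty (1995).

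The exact converse is false. Parity has $n$ necessary reasons per decision, yet its CNF has $2^{n-1}$ clauses. However, every model of parity is what Darwiche and Marquis call a *boundary model*: one flip turns it into a counter model. We show that this is essentially the only obstacle. If every positive decision has at most $m$ necessary reasons, then the classifier becomes a CNF with at most $m$ clauses once its decision boundary is moved by $O(\log 2m)$ flips. We assume that a negative instance exists and that all combinations of feature values are possible. We assume nothing about how the classifier is represented.

Our result is more general in two respects. First, a decision may have a huge number of necessary reasons, of which only a few diverse ones are reported (e.g., Mothilal et al., 2020). We only require that $m$ reasons represent all others up to $r$ features, at the price of an additional error $O(r)$. This turns the converse into a characterization: for tolerances of at least $\lceil\log 2m\rceil$, having $m$ representative reasons for every decision is equivalent to being close to a CNF with $m$ clauses, up to a constant factor in the tolerance. Second, features may be numeric, as long as each has a least and a greatest value. The bounds depend neither on the number of features nor on the number of their values.

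Local and global explanations have been related before. Bassan et al. (2024) proved a hitting-set duality between local contrastive explanations and sets of features that suffice globally. Other works construct global rules that summarize local explanations, and evaluate their fidelity empirically (Rawal & Lakkaraju, 2020; Setzu et al., 2021). We know of no earlier result that derives a small global description of an arbitrary classifier from the number of its necessary reasons. The exception is the Boolean case $m=1$, where the negative instances form a gated set in the sense of Dress and Scharlau (1987), and hence a subcube.

Our proof borrows an idea from direct product testing (Dinur & Goldenberg, 2008; Impagliazzo et al., 2012) and dependent random choice (Fox & Sudakov, 2011). This is to restrict attention to local views that are consistent with a random reference view, and then decode one coordinate at a time. In our setting, local views need not agree even approximately. They only dominate one another, so we use two reference views to bound the decoded object from both sides.

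Section 2 contains preliminaries and Section 3 introduces summaries of complete reasons. Section 4 presents the converse and an algorithm for extracting the CNF. Section 5 examines the limits of the result and Section 6 gives applications. We conclude in Section 7. All proofs are in Appendices A and B.

## 2. Preliminaries

We have features $X_1,\ldots,X_n$. The domain of $X_i$ is a set $D_i\subseteq\mathbb R$ with distinct least and greatest elements. The feature is *Boolean* if $D_i=\{0,1\}$. An *instance* is any element of $D_1\times\cdots\times D_n$. A *corner* is an instance in which each feature has its least or greatest value. There are $2^n$ corners, and over Boolean features every instance is a corner. The Hamming distance $d(y,z)$ is the number of features on which $y$ and $z$ differ. Logarithms are in base 2.

A *classifier* $\Delta$ labels each instance as positive or negative. All classifiers in this paper have at least one negative instance. We explain positive decisions, as negative ones can be treated by exchanging the labels.

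A *box* $B$ is a set of instances defined by one interval $[B_i^-,B_i^+]$ per feature, where $B_i^-\le B_i^+$ belong to $D_i$. A *clause* is the negation of a box, and its *literals* are the conditions $X_i\notin[B_i^-,B_i^+]$. A *CNF* is a conjunction of clauses, so its negative instances form a union of boxes. Over Boolean features these are the usual notions. The *projection* $\pi_B(\delta)$ of instance $\delta$ onto $B$ replaces each $\delta_i$ by the closest value in $[B_i^-,B_i^+]$.

Over Boolean features, we also view an instance as a set of literals. The *complete reason* for a positive instance $\delta$ is the formula $\forall\delta\cdot\Delta$. Its models are the instances $\omega$ such that $\delta\cap\omega\models\Delta$ (Darwiche & Marquis, 2021). Its prime implicates are the *necessary reasons* for the decision. They are the minimal sets of the form $\delta\setminus z$, where $z$ is negative (Darwiche & Ji, 2022, Proposition 11).

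We compare classifiers through the robustness of their positive decisions (cf. Shi et al., 2020).

**Definition 1.** The *robustness* $\rho_\Delta(\delta)$ is the Hamming distance from $\delta$ to a nearest negative instance of $\Delta$. The *distance* between classifiers $\Delta$ and $\Gamma$ is
$$\mathrm{dist}(\Delta,\Gamma)=\max_\delta\,|\rho_\Delta(\delta)-\rho_\Gamma(\delta)|.$$

Negative instances have robustness 0. Over Boolean features, the instances with robustness 1 are the boundary models. For a CNF, robustness is the least number of literals that the instance satisfies in a clause, so it can be computed in linear time.

**Proposition 1.** *$\mathrm{dist}(\Delta,\Gamma)\le k$ iff every negative instance of either classifier is within Hamming distance $k$ of a negative instance of the other.*

In other words, our distance is the Hausdorff distance between the two negative classes. It measures how far the decision boundary has moved in the worst case.

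## 3. Summarizing Complete Reasons

The next notion captures a short list of changes that represents all ways of reversing a decision. A value $b$ lies *between* $a$ and $a'$ if $\min(a,a')\le b\le\max(a,a')$.

**Definition 2.** Instance $y$ *$r$-dominates* instance $z$ *at* $\delta$ iff $y_i$ lies between $\delta_i$ and $z_i$ for all but at most $r$ features. For an integer $r\ge0$, an *$r$-summary* for $\delta$ is a finite set $Y$ of negative instances such that every negative instance is $r$-dominated at $\delta$ by a member of $Y$.

Every way of reversing the decision must then include one of the listed changes, except on $r$ features. A negative instance $\delta$ has the summary $\{\delta\}$. For numeric features, a 0-summary contains all Pareto-optimal counterfactuals. For Boolean features, we have the following.

**Proposition 2.** *A positive Boolean instance has an $r$-summary of size at most $m$ iff one can choose at most $m$ of its necessary reasons so that each necessary reason contains all but at most $r$ literals of a chosen one. For $r=0$, this holds iff the instance has at most $m$ necessary reasons.*

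Consider the classifier
$$\Delta=(a_1\vee\cdots\vee a_p)\wedge\big(a'_1\vee\cdots\vee a'_p\vee(b_1\oplus\cdots\oplus b_q)\big).\tag{1}$$
A positive decision can be reversed by falsifying all $a_i$. It can also be reversed by falsifying all $a'_i$ and, if the parity is odd, flipping one $b_j$. Each decision thus has at most $q+1$ necessary reasons and a 1-summary of size two. Any CNF for $\Delta$ has at least $2^{q-1}$ clauses. Yet $\Delta$ is at distance 1 from $(a_1\vee\cdots\vee a_p)\wedge(a'_1\vee\cdots\vee a'_p)$.

Classifiers that are close to small CNFs always have small summaries.

**Proposition 3.** *If $\Delta$ is within distance $k$ of a CNF with $m$ clauses, then every instance has a $2k$-summary of size at most $m$.*

For Boolean features and $k=0$, this is the bound that one gets by universally quantifying literals from a CNF.

## 4. From Local Summaries to a Global CNF

In what follows, $c$ is an absolute constant. Our proof gives $c=6420$. We have not tried to optimize this value, so the results should be read asymptotically.

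### 4.1 The Converse

Our main result reverses Proposition 3.

**Theorem 1.** *If every instance has an $r$-summary of size at most $m$ for classifier $\Delta$, then there is a CNF $\Gamma$ with at most $m$ clauses such that*
$$\mathrm{dist}(\Delta,\Gamma)\le c\,\big(r+\lceil\log 2m\rceil\big).$$

The hypothesis allows a different summary at each instance. The conclusion provides a single CNF that serves all instances, with no more clauses than the summaries have members. Together with Propositions 2 and 3, it gives the following two results.

**Corollary 1.** *Let $m\ge1$. If every positive decision of a Boolean classifier has at most $m$ necessary reasons, then the classifier is within distance $c\lceil\log 2m\rceil$ of a CNF with at most $m$ clauses.*

**Corollary 2.** *Let $k\ge\lceil\log 2m\rceil$. If every instance has a $k$-summary of size at most $m$, then the classifier is within distance $2ck$ of a CNF with at most $m$ clauses. Conversely, if it is within distance $k$ of such a CNF, then every instance has a $2k$-summary of size at most $m$.*

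For example, a Boolean classifier with polynomially many necessary reasons per positive decision is within distance $O(\log n)$ of a polynomial-size CNF. This holds even if the classifier has no small circuit.

### 4.2 When Only Some Instances Have Small Summaries

Theorem 1 follows from a stronger result, which needs summaries only at some of the corners.

**Theorem 2.** *Suppose that at least a fraction $\alpha>0$ of the corners have $r$-summaries of size at most $m$. Let $L=r+\lceil\log(2m/\alpha)\rceil$. There is a CNF $\Gamma$ with at most $m$ clauses such that:*

*(a) $\rho_\Gamma(\delta)\le\rho_\Delta(\delta)+cL$ for every instance $\delta$;*

*(b) $\rho_\Delta(\delta)\le\rho_\Gamma(\delta)+c\max(L,\log|Y|)$ for every instance $\delta$ and every $r$-summary $Y$ for $\delta$.*

By Part (a), the CNF never overstates robustness by more than $cL$. By Part (b), it can understate robustness by much only at an instance whose summaries are all exponentially large in the error.

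### 4.3 Extracting the CNF

A *summary oracle* is a function that maps each corner either to an $r$-summary of size at most $m$ or to "fail." It is our only access to the classifier.

**Theorem 3.** *There is a randomized algorithm which, given $r$, $m$, $\alpha$ and a summary oracle that succeeds on at least a fraction $\alpha$ of the corners, returns a CNF as in Theorem 2 with probability at least $7/8$. In expectation, it makes $O(m^3\log(2n)/\alpha)$ oracle calls and $O(m^4n\log(2n)/\alpha)$ comparisons of feature values.*

To see the idea, suppose that $\Delta$ is itself a Boolean CNF. The complete reason for a random instance shows about half the literals of each clause. We could recover a clause by combining such halves from several instances, if we knew which halves belong together. The algorithm matches them using domination. The proof shows that this works even when there is no underlying CNF.

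Let $G$ be the set of corners on which the oracle succeeds. For $t\in G$, let $Y(t)$ be its answer, padded by repetition to a list of exactly $m$ entries. For a negative instance $z$, let $\varphi_t(z)$ be the first entry of $Y(t)$ that $r$-dominates $z$ at $t$. All draws below are uniform and independent. A *candidate box* is generated as follows.

1. Draw corners $s,t,t'$ from $G$, and draw an entry $y$ of $Y(s)$.
2. Let $y'=\varphi_{t'}(\varphi_t(y))$ and $H=\{u\in G\mid\varphi_{t'}(\varphi_u(y))=y'\}$.
3. Draw $h=\lceil3\log 2n\rceil$ corners from $H$. Let $T(i,+)$ be the $i$-th value of $\varphi_u(y)$, where $u$ is the first of these corners in which $X_i$ has its greatest value. Define $T(i,-)$ likewise using the least value. If there is no such corner, use the value $y_i$.
4. Return the box whose $i$-th interval has the two endpoints $T(i,-)$ and $T(i,+)$.

The *support* of a box $B$ is the fraction of corners $t\in G$ for which some entry of $Y(t)$ $(300L)$-dominates $\pi_B(t)$ at $t$. The algorithm has three stages.

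1. Generate $M=10m^2$ candidate boxes.
2. Estimate the support of each candidate from $\lceil32\ln(50M)\rceil$ corners drawn from $G$. Keep the candidates whose estimate is at least $3/8$.
3. Draw a corner $w$ from $G$. For each $y\in Y(w)$, choose a kept box $B_y$ nearest to $y$ in Hamming distance. Return the CNF whose clauses negate the boxes $B_y$.

The first two stages produce a CNF with $O(m^2)$ clauses. The last stage uses one more summary to select at most $m$ of them.

## 5. Can the Converse Be Strengthened?

We first show that no parameter of Theorem 1 can be substantially improved, even for Boolean features.

**Theorem 4.**

*(a) For all $m\ge2$ and $p\ge1$, some Boolean classifier has at most $m$ necessary reasons per positive decision and is at distance at least $p/2$ from every CNF with fewer than $m$ clauses.*

*(b) For all $b\ge4$ and $q\ge1$, some Boolean classifier has at most $b^q$ necessary reasons per positive decision and a $q$-summary of size one for every instance, while every CNF within distance $q/4$ of it has at least $2^{(b-3)q/2}$ clauses.*

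By Part (a), saving a single clause can make the error arbitrarily large. By Part (b) with $q=r$, the error must be $\Omega(r)$. Now fix an exponent $a$, choose $b$ so that $(b-3)/2>a\log b$, and let $m=b^q$. Part (b) then shows that the error must be $\Omega(\log m)$ even if we allow $m^a$ clauses.

Darwiche and Marquis (2021) also studied quantification on DNFs, Decision-DNNFs and SDDs, the last two of which include OBDDs. One may ask whether small complete reasons of these forms also force a small global description. They do not.

**Theorem 5.**

*(a) For $n=p^2$, there are $2^{2^{p-1}}$ Boolean classifiers at pairwise distance at least $p$ such that the complete reason for every positive decision is equivalent to a DNF with at most $p$ terms.*

*(b) For $n=20p$, there are $2^{2^{\Omega(n)}}$ Boolean classifiers at pairwise distance at least $p$ such that the complete reason for every positive decision has an OBDD of size $O(n^3)$ under every variable order.*

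A classifier can be at distance less than $p/2$ from at most one member of such a family. Hence, in any fixed representation language, some member has no approximation of this quality with fewer than $2^{\Omega(p)}$ bits. In contrast, Corollary 1 shows that $3^{mn}$ CNFs suffice to approximate all Boolean classifiers with at most $m$ necessary reasons per positive decision.

## 6. Applications to Explainable AI

In this section, $\Delta$ is a Boolean classifier for which every instance has an $r$-summary of size at most $m$. We let $K=c(r+\lceil\log 2m\rceil)$ and let $\Gamma$ be the CNF of Theorem 1.

Our first result shows that $\Gamma$ approximates explanations as well as robustness. Recall that universally quantifying instance $\delta$ from $\Gamma$ replaces each clause $\sigma$ by $\sigma\cap\delta$.

**Proposition 4.** *Let $\delta$ be a positive instance of $\Delta$.*

*(a) Every necessary reason for $\delta$ contains all but at most $K$ literals of $\sigma\cap\delta$, for some clause $\sigma$ of $\Gamma$.*

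*(b) For every clause $\sigma$ of $\Gamma$, some necessary reason for $\delta$ has at most $K$ literals outside $\sigma\cap\delta$.*

*(c) Every subset of $\delta$ that contains more than $K$ literals of each clause of $\Gamma$ implies $\Delta$.*

Once $\Gamma$ has been extracted, approximate necessary reasons for any positive decision can therefore be computed in linear time, with no further access to $\Delta$.

The second result confines the complexity of $\Delta$ to a layer around its boundary. Let $\Gamma^+$ be the conjunction of the rules "more than $K$ literals of $\sigma$ hold," one for each clause $\sigma$ of $\Gamma$.

**Proposition 5.** *$\Gamma^+\models\Delta$, and every instance $\delta$ with $\rho_\Delta(\delta)>2K$ satisfies $\Gamma^+$.*

Hence at most $m$ counting rules reproduce all negative decisions of $\Delta$, and all positive decisions that survive any $2K$ flips.

This has a consequence for learning. Suppose that examples are labeled by $\Delta$, and that positive examples always have robustness greater than $2K$. Then one of at most $3^{mn}$ rule sets labels all examples correctly. By the bound of Blumer et al. (1987) for finite hypothesis classes, with probability at least $1-\beta$, every such rule set that fits $(mn\ln3+\ln(1/\beta))/\varepsilon$ independent examples has error at most $\varepsilon$. The robustness assumption cannot be dropped. Any set of even-parity instances can serve as a positive class, and each of its members has only $n$ necessary reasons.

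## 7. Concluding Remarks

We showed that a classifier whose decisions all have small summaries is close to a small CNF, with an optimal number of clauses and an error of optimal order. The ease of quantifying literals from CNFs therefore accounts, up to a boundary layer, for all classifiers with few necessary reasons.

Our guarantee concerns the position of the decision boundary. It does not bound the fraction of instances on which the two classifiers disagree, and parity shows that it cannot. We also assumed that all combinations of feature values are possible. Extending the result to domain constraints and to unordered features with many values remains open, as does finding a constant small enough for practical use.

## Appendix A. Lemmas

We use the notation of Section 4.3. Let $\lambda=\lceil\log(2m/\alpha)\rceil$, so that $L=r+\lambda$, $\lambda\ge1$ and $m\le m/\alpha\le2^{\lambda-1}$. Let $k=300L$.

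A *slot* is a pair $(i,+)$ or $(i,-)$. A corner $t$ *selects* $(i,+)$ if $t_i$ is the greatest value of $X_i$, and selects $(i,-)$ otherwise. For a set $E$ of slots, $E\cap t$ denotes the slots in $E$ that $t$ selects.

A *profile* assigns values to some of the slots. An instance $z$ is the profile with $z(i,\pm)=z_i$. A box $B$ is the profile with $B(i,\pm)=B_i^\pm$. We write $P[t]$ for the restriction of profile $P$ to the slots selected by $t$.

For profiles $P$ and $Q$, let $\mathrm{out}(P,Q)$ consist of the slots $(i,+)$ with $P(i,+)>Q(i,+)$ and the slots $(i,-)$ with $P(i,-)<Q(i,-)$. Only slots on which both profiles are defined are considered. Let $e(P,Q)=|\mathrm{out}(P,Q)|$. The following facts are immediate.

- **(F1)** $y$ $r$-dominates $z$ at corner $t$ iff $e(z,y[t])\le r$. Likewise, $y$ $r$-dominates $\pi_B(t)$ at $t$ iff $e(B,y[t])\le r$.
- **(F2)** The Hamming distance $d(z,B)$ from instance $z$ to box $B$ equals $e(z,B)$.
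- **(F3)** A slot of $\mathrm{out}(P,R)$ on which $Q$ is defined belongs to $\mathrm{out}(P,Q)$ or to $\mathrm{out}(Q,R)$.

The first lemma says that a random corner selects many slots from any large set that is fixed in advance.

**Lemma 1.** *For a set $E$ of slots and $j\ge0$, the fraction of corners $t$ with $|E\cap t|\le j$ is at most $2^j(3/4)^{|E|}\le2^{j-|E|/3}$. The fraction within $G$ is at most $1/\alpha$ times this bound.*

*Proof.* For a uniform corner, $\mathbb E\,2^{-|E\cap t|}$ is a product over features. A feature contributes $1$, $3/4$ or $1/2\le(3/4)^2$, according to whether $E$ contains zero, one or two of its slots. The expectation is thus at most $(3/4)^{|E|}$. Now apply Markov's inequality, and use $(3/4)^3<1/2$ and $|G|\ge\alpha2^n$. ∎

The next lemma says that domination is nearly transitive through a random corner.

**Lemma 2.** *Let $z$ be negative, let $t\in G$ and let $s$ be uniform in $G$. Then $\mathbb E\,e\big(z,\varphi_t(\varphi_s(z))[t]\big)\le6L$.*

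*Proof.* For $v\in Y(t)$, let $E_v=\mathrm{out}(z,v[t])$. These sets do not depend on $s$. Let $y=\varphi_s(z)$ and $v^*=\varphi_t(y)$. By (F3), each slot of $E_{v^*}\cap s$ lies in $\mathrm{out}(z,y[s])$ or in $\mathrm{out}(y,v^*[t])$. By (F1), $|E_{v^*}\cap s|\le2r$.

Lemma 1 and a union bound over $Y(t)$ give
$$\Pr\big[|E_{v^*}|\ge j\big]\le(m/\alpha)\,2^{2r}(3/4)^j\le2^{2r+\lambda}(3/4)^j.$$
For $j=3(2r+\lambda)+j'$, this is at most $(3/4)^{j'}$. Summing over $j\ge1$ gives $\mathbb E|E_{v^*}|\le3(2r+\lambda)+3\le6L$. ∎

Call a feature *skewed* in a nonempty set $H$ of corners if one of its slots is selected by less than a quarter of $H$.

**Lemma 3.** *At most $6\log(2^n/|H|)$ features are skewed in $H$.*

*Proof.* A uniform member of $H$ has entropy $\log|H|$, which is at most the sum of the entropies of its features. Each feature has entropy at most 1. A skewed feature has entropy at most that of a coin with bias $1/4$, which is less than $5/6$. ∎

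The following lemma is the core of the argument.

**Lemma 4.** *Fix a negative instance $z$. With probability at least $1/(2m)$, a candidate box $B$ has support at least $1/2$ and satisfies $d(z,B)\le k$.*

*Proof.* With probability $1/m$, independently of $s,t,t'$, the entry drawn in Step 1 is the first one that $r$-dominates $z$ at $s$. We condition on this event. Then $y=\varphi_s(z)$, and $s,t,t'$ remain independent and uniform in $G$.

*Two bounds for a random member of $H$.* For fixed $s$ and $t'$, the value of $\varphi_{t'}(\varphi_u(y))$ partitions the corners $u\in G$ into at most $m$ classes, and $H$ is the class of $t$. Draw $u$ uniformly from $H$, and draw $g$ uniformly from $G$ independently of everything else. Then $s,u,t',g$ are independent and uniform in $G$, and $y'=\varphi_{t'}(\varphi_u(y))$.

Apply Lemma 2 to $z$ with random corner $s$, and then to $\varphi_u(y)$ with random corner $t'$. We get
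$$\mathbb E\,e\big(z,\varphi_u(y)[u]\big)\le6L,\qquad\mathbb E\,e\big(\varphi_u(y),\varphi_g(y')[g]\big)\le6L.\tag{2}$$

*Irregular slots.* Call a slot *regular* if its feature is not skewed in $H$ and one of the $h$ corners of Step 3 selects it. For fixed $s$ and $t'$, the expectation of $\log(|G|/|H|)$ is the entropy of a partition with at most $m$ classes. Hence
$$\mathbb E\log(2^n/|H|)\le\log(m/\alpha)\le\lambda.$$
By Lemma 3, the expected number of slots that belong to skewed features is at most $12\lambda$. The expected number of other irregular slots is at most $2n(3/4)^h\le1$. The expected number of irregular slots is therefore at most $13L$.

*Transferring the bounds to $T$.* Fix $s,t,t',g$, a slot of a feature $i$ that is not skewed, and any set $A$ of values. Given that the slot is regular, the first corner of Step 3 that selects it is uniform among the members of $H$ that select it. These members form at least a quarter of $H$. Hence
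$$\Pr[\text{the slot is regular and its value in }T\text{ is in }A]\le4\Pr_{u\in H}[u\text{ selects the slot and }\varphi_u(y)_i\in A].$$
We use this with the set $A$ of values that put the slot in $\mathrm{out}(z,T)$. We use it again with the set of values that put the slot in $\mathrm{out}(T,\varphi_g(y')[g])$. Summing over slots, averaging and applying (2) gives
$$\mathbb E\,e(z,T)\le24L+13L,\qquad\mathbb E\,e\big(T,\varphi_g(y')[g]\big)\le24L+13L.$$
Let $\xi=e(z,T)+\mathbb E_g\,e(T,\varphi_g(y')[g])$. Then $\mathbb E\,\xi\le74L$, so $\xi\le k/2$ with probability at least $1/2$. Suppose that this holds.

*From $T$ to $B$.* If $T(i,-)\le z_i\le T(i,+)$, then $B$ agrees with $T$ on both slots of feature $i$, and its interval contains $z_i$. There are at most $e(z,T)$ other features. Hence $d(z,B)\le e(z,T)\le k$.

Since $g$ selects one slot per feature, we also have $\mathbb E_g\,e(B,\varphi_g(y')[g])\le\xi\le k/2$. By Markov's inequality, $e(B,\varphi_g(y')[g])\le k$ for at least half of the corners $g\in G$. By (F1), the support of $B$ is at least $1/2$. ∎

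The last lemma says that a box with large support is reflected in the summaries of every instance.

**Lemma 5.** *Let $B$ have support at least $1/4$, let $\delta$ be any instance and let $Y$ be an $r$-summary for $\delta$. Then some $y\in Y$ $(906L+3\log|Y|)$-dominates $\pi_B(\delta)$ at $\delta$.*

*Proof.* Write $\pi=\pi_B(\delta)$. For $y\in Y$, let $E_y$ contain the slot $(i,-)$ if $y_i>\max(\delta_i,\pi_i)$, and the slot $(i,+)$ if $y_i<\min(\delta_i,\pi_i)$. Then $y$ $|E_y|$-dominates $\pi$ at $\delta$.

For at least a fraction $\alpha/4$ of all corners $t$, some negative instance $v$ has $e(B,v[t])\le k$. Fix such $t$ and $v$, and let $y\in Y$ $r$-dominate $v$ at $\delta$.

Consider a slot $(i,-)\in E_y\cap t$ that is not in $\mathrm{out}(B,v[t])$. Then $v_i\le B_i^-\le\pi_i<y_i$ and $\delta_i<y_i$, so $y_i$ does not lie between $\delta_i$ and $v_i$. The case of a slot $(i,+)$ is symmetric. There are at most $r$ such features, so $|E_y\cap t|\le k+r$.

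The sets $E_y$ do not depend on $t$. Let $j$ be the least of their sizes. Lemma 1 and a union bound over $Y$ give $\alpha/4\le|Y|\,2^{k+r-j/3}$. Since $\log(4/\alpha)\le2\lambda$, we get
$$j\le3(k+2L)+3\log|Y|=906L+3\log|Y|.\qquad∎$$

## Appendix B. Proofs

**Proof of Proposition 1.** If $\mathrm{dist}(\Delta,\Gamma)\le k$, then an instance with robustness 0 for one classifier has robustness at most $k$ for the other. The converse follows from the triangle inequality for Hamming distance. ∎

**Proof of Proposition 2.** For Boolean values, $y_i$ fails to lie between $\delta_i$ and $z_i$ iff $\delta_i=z_i\ne y_i$. Hence $y$ $r$-dominates $z$ at $\delta$ iff $\delta\setminus z$ contains all but at most $r$ literals of $\delta\setminus y$. This condition is preserved if $\delta\setminus y$ shrinks or $\delta\setminus z$ grows. We may therefore restrict both sets to be necessary reasons. For $r=0$, all necessary reasons must be chosen since none contains another. ∎

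**Proof of Proposition 3.** Fix $\delta$. For each box $B$ of the CNF, Proposition 1 gives a negative instance $y_B$ of $\Delta$ with $d(y_B,\pi_B(\delta))\le k$. Every negative instance $z$ of $\Delta$ has $d(z,B)\le k$ for some such $B$. Whenever $z_i$ lies in the $i$-th interval of $B$, the value $\pi_B(\delta)_i$ lies between $\delta_i$ and $z_i$. Hence $y_B$ $2k$-dominates $z$ at $\delta$. ∎

**Proof of Theorem 3.** We identify three events, which fail with probabilities at most $1/50$, $1/50$ and $1/16$. These sum to less than $1/8$. We then show that the output is correct when all three hold.

*First event.* Stage 2 keeps every candidate with support at least $1/2$ and no candidate with support below $1/4$. By Hoeffding's inequality, an estimate from $N$ corners errs by at least $1/8$ in a given direction with probability at most $\exp(-N/32)$. This is at most $1/(50M)$, so the event fails with probability at most $1/50$.

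*Second event.* Call $t\in G$ *covered* if each entry of $Y(t)$ is within distance $k$ of a candidate with support at least $1/2$. By Lemma 4, a fixed corner is uncovered with probability at most
$$m\,(1-1/(2m))^{M}\le m\exp(-5m)<1/100.$$
The event is that at least half of $G$ is covered. By Markov's inequality, it fails with probability at most $1/50$.

Suppose that the first two events hold, and let $z$ be any negative instance. For each covered $t$, the instance $\varphi_t(z)$ is within distance $k$ of a kept box. Hence a single kept box $B$ has $d(\varphi_t(z),B)\le k$ for at least a fraction $1/(2M)$ of the corners $t\in G$. For these corners, (F1)–(F3) give $|\mathrm{out}(z,B)\cap t|\le r+k$. Lemma 1 now yields
$$\alpha/(2M)\le2^{\,r+k-d(z,B)/3}.$$
Since $2M/\alpha\le5\cdot4^\lambda\le2^{5\lambda}$, we get $d(z,B)\le3(k+5L)$. We have shown that
$$\text{every negative instance is within distance }915L\text{ of a kept box.}\tag{3}$$

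*Third event.* The corner $w$ of Stage 3 is such that, for all kept boxes $B$ and $B'$,
$$|\mathrm{out}(B,B')\cap w|\le1824L\quad\text{implies}\quad e(B,B')\le5505L.\tag{4}$$
The corner $w$ is independent of the kept boxes. By Lemma 1 and a union bound over pairs, (4) fails with probability at most $(M^2/\alpha)2^{-11L}$. Since $M^2/\alpha\le2^{4\lambda+3}\le2^{7L}$, this is at most $1/16$.

*Part (a) of Theorem 2.* Let $z$ be negative, and let $B$ be a kept box with $d(z,B)\le915L$. Apply Lemma 5 to $B$, the instance $w$ and the summary $Y(w)$. By (F1) and $\log m\le L$, some $y\in Y(w)$ has $e(B,y[w])\le909L$.

By (3), $e(y,B_y)\le915L$. By (F3), $|\mathrm{out}(B,B_y)\cap w|\le1824L$, and (4) gives $e(B,B_y)\le5505L$. By (F2) and (F3),
$$d(z,B_y)\le e(z,B)+e(B,B_y)\le6420L.$$
Every negative instance of $\Delta$ is thus within distance $cL$ of a negative instance of $\Gamma$. Part (a) follows from the triangle inequality.

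*Part (b) of Theorem 2.* Let $B$ be a box of $\Gamma$ nearest to $\delta$, so that $d(\delta,\pi_B(\delta))=\rho_\Gamma(\delta)$. Take $y\in Y$ as in Lemma 5. If $\pi_B(\delta)_i=\delta_i$ and $y_i$ lies between these two values, then $y_i=\delta_i$. Hence
$$\rho_\Delta(\delta)\le d(\delta,y)\le\rho_\Gamma(\delta)+906L+3\log|Y|.$$

*Cost.* We sample from $G$ and $H$ by drawing uniform corners and rejecting those outside the set. A sample from $G$ takes at most $1/\alpha$ oracle calls in expectation. A sample from $H$ takes $\mathbb E[2^n/|H|]\le m/\alpha$ calls, because $\mathbb E[|G|/|H|]$ equals the number of classes when $y$ and $t'$ are fixed. The total is $O(Mhm/\alpha)=O(m^3\log(2n)/\alpha)$ calls, which also covers Stages 2 and 3. Each call is processed with $O(mn)$ comparisons, and choosing the boxes $B_y$ takes $O(mMn)$ more. ∎

**Proof of Theorem 2.** Fix a summary of size at most $m$ for each corner that has one. This defines a summary oracle, on which the algorithm of Theorem 3 succeeds with positive probability. ∎

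**Proof of Theorem 1.** Apply Theorem 2 with $\alpha=1$. Every instance has a summary $Y$ with $\log|Y|\le\log m\le L$. ∎

**Proof of Theorem 4.**

(a) Split $mp$ features into $m$ blocks of size $p$. Let $\Delta$ accept an instance iff each block contains a 1. This is a CNF with $m$ clauses, so each positive decision has at most $m$ necessary reasons. Let $z^j$ be the negative instance that is 0 on block $j$ and 1 elsewhere.

Suppose that $\Gamma$ has fewer than $m$ clauses, and let $\ell=\mathrm{dist}(\Delta,\Gamma)$. By Proposition 1, some box $B$ of $\Gamma$ is within distance $\ell$ of both $z^j$ and $z^{j'}$, for some $j\ne j'$. Let $\delta_i=B_i^+$ for all $i$. Each block is all ones in $z^j$ or in $z^{j'}$, so $\delta$ has at least $p-\ell$ ones in each block. Then $\rho_\Delta(\delta)\ge p-\ell$ and $\rho_\Gamma(\delta)=0$, which gives $\ell\ge p/2$.

(b) Split $bq$ features into $q$ blocks of size $b$. Let $\Delta$ accept an instance iff some block has odd parity. A necessary reason consists of one literal from each odd block. There are at most $b^q$ of them and each has at most $q$ literals, so any one of them gives a $q$-summary. The robustness of an instance is its number of odd blocks.

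Let $\mathrm{dist}(\Delta,\Gamma)\le q/4$ and let $B$ be a box of $\Gamma$. At most $q/4$ blocks contain a feature that $B$ leaves free, since otherwise $B$ contains an instance with more than $q/4$ odd blocks. A negative instance of $\Delta$ within distance $q/4$ of $B$ is therefore determined by $B$ outside some set of at most $q/2$ blocks. There are at most $2^q\,2^{(b-1)q/2}$ such instances. The boxes of $\Gamma$ must account for all $2^{(b-1)q}$ negative instances, so there are at least $2^{(b-3)q/2}$ boxes. ∎

**Proof of Theorem 5.**

(a) Arrange the features in $p$ rows of length $p$. For each set $C$ of even-parity words of length $p$, let $\Delta_C$ accept an instance iff one of its rows is in $C$.

A subset of a positive instance implies $\Delta_C$ iff it contains an entire row that is in $C$. Indeed, any incomplete row can be completed to have odd parity. The complete reason is therefore a disjunction of at most $p$ terms.

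Let $a\in C\setminus C'$. The instance whose rows all equal $a$ has robustness $p$ for $\Delta_C$ and robustness 0 for $\Delta_{C'}$.

(b) Write $|\delta|$ for the number of ones in $\delta$. Let $W$ be a maximal set of instances with $n/2$ ones and pairwise distance at least $4p=n/5$. There are at least $2^n/(n+1)$ instances with $n/2$ ones, and a Hamming ball of radius $n/5$ has at most $2^{3n/4}$ elements. Hence $|W|\ge2^{n/4}/(n+1)$. For each $C\subseteq W$, let $\Delta_C$ accept $\delta$ iff $n/2-p<|\delta|<n/2+p$ and $\delta\notin C$.

Let $\delta$ be positive, and remove from it the literals of a set $F$ of features. The remaining term implies $\Delta_C$ iff all of the following hold:

- $F$ contains fewer than $|\delta|-n/2+p$ of the features that are 1 in $\delta$.
- $F$ contains fewer than $n/2+p-|\delta|$ of the features that are 0 in $\delta$.
- No $a\in C$ differs from $\delta$ only within $F$.

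The first two conditions imply $|F|<2p$, and at most one $a\in C$ has $d(\delta,a)<2p$. The complete reason is thus a conjunction of two cardinality constraints and at most one clause. It can be evaluated in any variable order using two counters and one bit, which gives an OBDD of size $O(n^3)$.

Finally, an instance $a\in C\setminus C'$ has robustness 0 for $\Delta_C$ and robustness $p$ for $\Delta_{C'}$. ∎

**Proof of Proposition 4.** By Proposition 1, every negative instance $z$ of $\Delta$ satisfies at most $K$ literals of some clause $\sigma$ of $\Gamma$. Then $\delta\setminus z$ contains all but at most $K$ literals of $\sigma\cap\delta$, which proves (a). The same observation shows that no negative instance extends a subset as in (c).

For (b), flip the literals of $\sigma\cap\delta$ in $\delta$. The result falsifies $\sigma$, so it is within distance $K$ of a negative instance $y$ of $\Delta$. The set $\delta\setminus y$ has at most $K$ literals outside $\sigma\cap\delta$, and it contains a necessary reason. ∎

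**Proof of Proposition 5.** An instance $\delta$ satisfies $\Gamma^+$ iff $\rho_\Gamma(\delta)>K$. Since $\mathrm{dist}(\Delta,\Gamma)\le K$, this condition implies $\rho_\Delta(\delta)>0$ and is implied by $\rho_\Delta(\delta)>2K$. ∎
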